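# THE SHARP COST OF EVALUATING POLICY UPDATES WHEN FEEDBACK IS ONLY PARTLY KNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluating a policy update from incomplete feedback takes interactions, which produce outcomes, and audits, which reveal missing rewards. The smallest worst-case error under both budgets has been determined up to a constant factor, assuming that the distribution of ordinary feedback is known. We remove the assumption and close the gap at high confidence. For any convex set of possible feedback and reward distributions, we give a formula whose ratio to the optimal error tends to one as the failure probability tends to zero. The convergence is uniform over the set, the number of actions, and both budgets. The proof shows that a nearly optimal audit strategy can be found without learning the distribution. For known feedback, we also give an explicit evaluator and determine the best possible order of the remainder.

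## 1 INTRODUCTION

Suppose an update moves half of a system's traffic from one prompt to another, and the verifier skips one answer in five under each prompt. Skipped answers are plentiful, and we can inspect 1,000 of them. How small an error bar can be guaranteed at 95% confidence? The main theorem of Anonymous (2027) places it between 0.16 and 1.56 percentage points. A factor of ten in error is a factor of about one hundred in audits. The theorem also takes the skip rates and visible accuracies to be known exactly. It does not identify the best error when these are uncertain, or when skipped answers are known to be worse than visible ones.

Two bodies of theory bear on this problem. Convex estimation gives guarantees in every dimension, but loses a constant factor (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Sequential design gives exact constants, but holds the model fixed as confidence grows, so that there is time to learn it (Chernoff, 1959; Degenne & Koolen, 2019). In policy evaluation there may be more actions than observations. Can the exact constant be attained when the model cannot be learned?

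We show that it can. Our evaluator spends a small share of its budget trying a short list of audit strategies. Convexity ensures that the list contains a useful strategy, and its length does not depend on the number of actions. The evaluator then proposes an interval and verifies it with fresh data.

- **What the budgets can achieve.** We determine the optimal error within a factor tending to one, uniformly over all convex forms of prior knowledge. Competing evaluators may adapt, postpone audits, and stop at random times (Sections 2–3).
- **What changes for known feedback.** An explicit evaluator is within a factor 2.24 of optimal at 95% confidence. In the example above, the range becomes 0.43 to 0.97 points. We also find the best limiting constants in the earlier theorem (Section 4).

## 2 What is known before evaluation?

### 2.1 Actions, audits, and prior knowledge

We use the observation model of Anonymous (2027). Each interaction independently draws an action $a$ from a known behavior policy $\rho$, together with a reward $R\in[0,1]$ and a visibility indicator $G$. The evaluator sees $(a,G,GR)$. An audit reveals a missing reward from an interaction already produced. Write

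$$p_a=\mathbb P(G=0\mid a),\qquad s_a=\mathbb E[GR\mid a],\qquad \mu_a=\mathbb E[R\mid a].$$

The target is $D=\sum_a d_a\mu_a$, where $d$ is the difference between the proposed and current policies. We assume $\rho_a>0$ unless the contribution of action $a$ is already known.

Prior knowledge is any nonempty closed convex set of feasible vectors $(p,s,\mu)$. Fixing $(p,s)$ gives the earlier setting. Other examples are calibration intervals for $(p,s)$, a linear model for $\mu$, and, for known $p$, the condition that missing rewards are no better on average than visible ones.

### 2.2 A common form for these problems

We prove the main result in a more general form. Each interaction produces a pair $(O,X)$ in a finite set of any size. The *record* $O$ is observed, and an audit reveals $X$. The pairs are independent, with a common law $P$ in a nonempty closed convex set $\Theta$. The target $D(P)$ is affine.

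To recover Section 2.1, replace each reward by a Bernoulli variable with that reward as its mean. The resulting law is affine in $(p,s,\mu)$, has the same target, and is itself allowed. The replacement therefore preserves the minimax problem. If $(p,s)$ is known, knowing the whole visible-reward distribution changes nothing, because visible rewards can then be simulated.

For $T,N>0$, let $r_\delta^*(T,N)$ be the infimum of the radii $\varepsilon$ for which some evaluator satisfies, under every $P\in\Theta$,

$$\mathbb P(|\widehat D-D(P)|>\varepsilon)\le\delta,\qquad \mathbb E[\text{interactions}]\le T,\qquad \mathbb E[\text{audits}]\le N. \tag{1}$$

Throughout, $0<\delta\le1/4$ and $L=\log(2/\delta)$. The letter $C$ denotes universal constants.

## 3 How small can the error be?

### 3.1 Pricing the two resources

An *audit rule* $q$ inspects record $o$ with probability $q(o)$. Let $Q$ be the audit indicator and $P^q$ the law of what is seen in one interaction. Put $\mathrm{KL}_q(P,P')=\mathrm{KL}(P^q\,\|\,P'^q)$.

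A *price* $\alpha\in(0,1)$ combines the two budgets. An interaction costs $\alpha/T$ and an audit costs $(1-\alpha)/N$. The number of interactions that one unit of expected cost buys is

$$t_\alpha(P,q)=\left(\frac{\alpha}{T}+\frac{1-\alpha}{N}\,\mathbb E_P\,q(O)\right)^{-1}.$$

Laws within total divergence $L$ of $P$ remain plausible after these interactions. We measure the spread of their targets, choose the best audit rule, and take the least favorable law and price:

$$\mathcal K_L(T,N)=\sup_{P\in\Theta,\ \alpha}\ \inf_q\ \frac12\operatorname{diam}\Big\{D(P'):P'\in\Theta,\ t_\alpha(P,q)\,\mathrm{KL}_q(P,P')\le L\Big\}. \tag{2}$$

**Theorem 1 (Sharp worst-case error for every convex model).** *There is a universal constant $C$ such that, for every finite outcome space and all $\Theta,D,T,N,\delta$ as above,*

$$\frac{\mathcal K_L(T,N)}{1+CL^{-1/17}}\ \le\ r_\delta^*(T,N)\ \le\ \big(1+CL^{-1/17}\big)\,\mathcal K_L(T,N). \tag{3}$$

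Thus (2) is correct within a universal factor for every $\delta\le1/4$, and the factor tends to one as $\delta\to0$. The model and budgets may vary arbitrarily with $\delta$. No lower bound on arrival probabilities is needed.

For example, take $\Theta$ to be the set allowed by calibration intervals for $(p,s)$. Theorem 1 gives the best radius that can be guaranteed over that set. The calibrated interval of Anonymous (2027, Section 5) instead adds a fixed calibration term, which does not decrease with $T$ or $N$.

### 3.2 Finding an audit strategy without learning the model

The audit rule in (2) may depend on the unknown $P$. To justify reporting a center $c$, the evaluator must also collect two kinds of evidence: against targets above $c+\varepsilon$, and against targets below $c-\varepsilon$.

Suppose each possible center is assigned a weighting of these two kinds of evidence. Convexity then supplies one strategy per center such that, under every law, at least one strategy meets its weighted goal. Short trials identify it. That center moves to its next weighting, and the process repeats.

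Eventually one center has met every weighting on a grid. A mixture of its strategies supplies both kinds of evidence at once. The number of trials depends only on the desired relative accuracy. Randomizing over prices then meets the two budgets separately. Appendix A gives the proof.

## 4 What happens when ordinary feedback is known?

Now fix $(p,s)$ and leave the missing rewards unrestricted. Put $w_a=|d_a|p_a$ and $r_a=\rho_ap_a$. Keep only actions with $w_a>0$, and assume there is at least one. For a missing reward let $\xi=\operatorname{sign}(d_a)(2R-1)$, with mean $x_a$. Then

$$D=m+\tfrac12\sum_a w_ax_a,\qquad m=d^\top(s+p/2).$$

Let $n_a^*=\min\{Tr_a,\kappa w_a\}$, with $\kappa$ chosen so that $\sum_a n_a^*=\min\{N,T\sum_a r_a\}$. This is the capped allocation of Anonymous (2027). By Theorem 3 and equation (34) of that paper, its error criterion is

$$\mathcal R_z=\max\Big\{\tfrac12\sum_a w_au_a:\ 0\le u_a\le1,\ \sum_a n_a^*u_a^2\le4z^2\Big\}.$$

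Its Theorem 4 states that $\frac14\mathcal R_{z_L}\le r_\delta^*\le\frac53\mathcal R_{z_U}$, where $z_U^2=\frac12\log(4/\delta)$ and $z_L^2=\frac38\operatorname{kl}(1-\delta,\delta)$.

### 4.1 Stopping when enough information has arrived

Define

$$\psi(u)=-\tfrac12\log(1-u^2),\qquad \bar\psi=\tfrac12\log(2L),\qquad L_+=L+\bar\psi,\qquad L_-=L-\log4,$$

with $\psi(1)=\infty$. If $\bar\psi\sum_a n_a^*\le L_+$, report $m$ without sampling and set every $u_a=1$. Otherwise choose $\lambda>0$ and $u_a\in(0,1)$ by solving

$$\frac{u_a}{1-u_a^2}=\frac{\lambda Tw_a}{n_a^*},\qquad \sum_a n_a^*\min\{\psi(u_a),\bar\psi\}=L_+. \tag{4}$$

This is a monotone search in $\lambda$. Audit each missing outcome of action $a$ with probability $n_a^*/(Tr_a)$. Each such audit advances a clock by $\min\{\psi(u_a),\bar\psi\}$. Stop at the first interaction $\tau$ at which the clock reaches $L$, and report

$$\widehat D=m+\frac1{2\lambda\tau}\sum_{t\le\tau\text{ audited}}\operatorname{artanh}(u_{A_t})\,\xi_t, \tag{5}$$

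where $A_t$ is the action in interaction $t$. In both cases the radius is $B=\frac12\sum_a w_au_a$.

**Theorem 2 (Explicit solution for known feedback).** *In this setting,*

$$\mathcal K_L=\max\Big\{\tfrac12\sum_a w_au_a:\ 0\le u_a<1,\ \sum_a n_a^*\psi(u_a)\le L\Big\}. \tag{6}$$

*The evaluator above satisfies (1) with radius $B$, and*

$$\frac{B}{\Gamma_\delta}\le r_\delta^*\le B,\qquad \Gamma_\delta=\min\left\{\frac{\sqrt{2L_+}}{\sqrt{1+2L_-}-1},\ 1+C\,\frac{\log L}{L}\right\}. \tag{7}$$

*Moreover, $\sqrt{L_-/L_+}\,B\le\mathcal K_L\le B$. Hence $r_\delta^*/\mathcal K_L=1+O(\log L/L)$ uniformly.*

Without binding caps, (6) equals $\frac12\sqrt{1-e^{-2L/N}}\sum_a w_a$. Table 1 compares the two guarantees.

| $\delta$ | $1/4$ | $0.05$ | $10^{-3}$ | $10^{-6}$ | $\to0$ |
|---|---|---|---|---|---|
| Earlier bounds (no caps, large $N$) | 17.3 | 9.9 | 8.4 | 8.1 | 7.7 |
| Theorem 2 (every instance) | 4.34 | 2.24 | 1.59 | 1.35 | 1 |

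Table 1: Ratio of upper to lower bound, computed from the formulas. The earlier ratio is at least $20/3$ on every instance.

### 4.2 Which parts cannot be improved?

**Proposition 3 (Best constants and the role of stopping).** *For known ordinary feedback:*

1. *Always $B\le1.05\,\mathcal R_{z_U}$. As $\delta\to0$, the infimum and supremum of $r_\delta^*/\mathcal R_{z_U}$ over instances tend to $\sqrt{1-1/e}$ and $1$.*
2. *For every $\delta$, some instance has $r_\delta^*/\mathcal K_L\le1-\log L/(5L)$.*
3. *For all small $\delta$, some instance forces every evaluator that never exceeds $T$ interactions to have radius at least $1.07\,r_\delta^*$.*

Thus no constant multiple of $\mathcal R_{z_U}$ is sharp, and the remainder in Theorem 2 has the right order. A fixed horizon cannot attain the optimum in general. Appendix B proves both results.

## 5 Related work

**Estimating over convex sets.** Donoho & Liu (1991) relate estimation error to a Hellinger modulus, and our localization step follows their binary search. For fixed samples, Juditsky & Nemirovski (2009) construct affine estimators within a factor $2\log(2/\delta)/\log(1/(4\delta))$ of minimax. This factor exceeds two. The weights in (5) follow their use of the log-likelihood ratio of a hardest pair.

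**Choosing experiments sequentially.** Chernoff (1959) and Degenne & Koolen (2019) obtain exact asymptotic sampling costs for fixed models. Deep et al. (2022) study fixed-width intervals for one mean. Such limits can understate the cost at moderate confidence when there are many actions (Simchowitz et al., 2017). Our lower bound adapts the argument of Degenne & Koolen, which assigns a mixture of alternatives to each answer. Our evaluator uses exploration followed by verification (Karnin, 2016) and scores from reverse information projection (Grünwald et al., 2024). The new step is the search of Section 3.2, which makes the worst-case formula uniform in the dimension. Appendix B.2 adapts the three-distribution bound of Hoeffding (1960).

**Evaluating policies.** The two-budget problem and its capped allocation come from Anonymous (2027), building on Neyman (1934). Without audits, Ma et al. (2021) determine the minimax mean squared error up to constants, and Shahnazari (2026) brackets a related risk within a factor $27/8$. The weights in (5) grow logarithmically in the importance ratio, as do those of Sakhi et al. (2024).

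## 6 Conclusion

One formula gives the worst-case evaluation error under two budgets, for any convex knowledge about feedback and rewards. It becomes exact at high confidence, however many actions there are.

The general evaluator is an existence result. We do not claim that it is computationally efficient, and the exponent $1/17$ is not optimized. For known feedback, one scalar search and a stopping rule give the optimal remainder. Obtaining the same efficiency for general convex models remains open.

## REFERENCES

Anonymous. The cost of evaluating policy updates under censored feedback. Submitted to ICLR, 2027.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

V. Deep, A. Bassamboo, S. Juneja, and A. Zeevi. Exact optimal fixed width confidence interval estimation for the mean. *Winter Simulation Conference*, 2022.

R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

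D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

K. Fan, I. Glicksberg, and A. J. Hoffman. Systems of inequalities involving convex functions. *Proceedings of the AMS*, 8, 1957.

P. Grünwald, R. de Heide, and W. M. Koolen. Safe testing. *Journal of the Royal Statistical Society B*, 86, 2024.

W. Hoeffding. Lower bounds for the expected sample size and the average risk of a sequential procedure. *Annals of Mathematical Statistics*, 31:352–368, 1960.

A. B. Juditsky and A. S. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37:2278–2300, 2009.

Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97, 1934.

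O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335, 2024.

K. Shahnazari. The information cost of finite-alphabet policy evaluation. arXiv:2612.27533, 2026.

M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

## A FULL PROOF OF THEOREM 1

### A.1 Notation and a selection lemma

The divergence $\mathrm{KL}_q(P,P')$ is convex in $P'$ and vanishes at $P$. Hence, for $k\ge1$,

$$\mathcal K_L(T,N)\le\mathcal K_{kL}(T,N)=\mathcal K_L(T/k,N/k)\le k\,\mathcal K_L(T,N). \tag{8}$$

Until Section A.7, assume that $L$ exceeds a sufficiently large universal constant $L_0$. Set

$$\eta=1/\lfloor L^{1/17}\rfloor,\qquad b=\log(1/\eta).$$

Given $P$, the *contraction* of $P'\in\Theta$ is $\widetilde P=(1-\eta)P'+\eta P$. It lies in $\Theta$ and satisfies $P^q\le\widetilde P^q/\eta$.

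Each half of the proof chooses a level $\Lambda$ close to $L$. At price $\alpha$, the *charge* for an interaction is

$$h=h_0+h_1Q,\qquad h_0=\Lambda\alpha/T,\qquad h_1=\Lambda(1-\alpha)/N.$$

The constraint in (2) at level $\Lambda$ then reads $\mathrm{KL}_q(P,P')\le\mathbb E_Ph$.

The following lemma is a consequence of the classical theorem of the alternative (Fan et al., 1957).

**Lemma 4 (Selection).** *Let $\mathcal S_1,\dots,\mathcal S_k$ be nonempty convex families of affine functions on a compact convex subset of a Euclidean space. Suppose that at each point some member of some family is positive. Then one member can be chosen from each family so that at each point some chosen member is positive.*

*Proof.* By compactness, finitely many members have an everywhere positive maximum. By the minimax theorem, some convex combination of them is everywhere positive. Group its terms by family and normalize each group of positive weight. Choose arbitrary members of the other families. ∎

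### A.2 The lower bound

Fix an evaluator satisfying (1), and let $\tau$ be its number of interactions. Under a law $P$, let $n_o$ be its expected number of audits of record $o$. Wald's identity gives $n_o\le TP(o)$. Thus $\bar q(o)=n_o/(TP(o))$, with $0/0=0$, is an audit rule. Since $\sum_o n_o\le N$,

$$t_\alpha(P,\bar q)\ge T\quad\text{for every }\alpha. \tag{9}$$

Put $\Lambda=(1-3\eta)L$, and suppose for contradiction that $(1-\eta)\mathcal K_\Lambda>(1+\eta)\varepsilon$. Fix $P$ and $\alpha$ at which the infimum in (2) satisfies the same strict inequality. Expectations below are under $P$.

**Alternatives for one answer.** Fix a number $c$. For every rule $q$, some contraction $\widetilde P$ satisfies

$$|D(\widetilde P)-c|>(1+\eta)\varepsilon,\qquad \mathrm{KL}_q(P,\widetilde P)<\mathbb Eh.$$

Both sides of the second inequality are finite and affine in $q$. Apply Lemma 4 on the cube of audit rules, with one family: the convex hull of the functions $\mathbb Eh-\mathrm{KL}_q(P,\widetilde P)$ over contractions satisfying the first inequality. We obtain finitely many such contractions $\widetilde P_j$ and probability weights $\beta_j$ with $\sum_j\beta_j\mathrm{KL}_q(P,\widetilde P_j)<\mathbb Eh$ for all $q$. Define

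$$\ell_0(o)=\sum_j\beta_j\log\frac{P(o)}{\widetilde P_j(o)},\qquad \ell_1(o,x)=\sum_j\beta_j\log\frac{P(o,x)}{\widetilde P_j(o,x)},\qquad \ell=\ell_Q.$$

Then $\ell\le b$ and $\mathbb Ee^{-\ell}\le1$. For $y\le b$ we have $y^2\le(2+b)(e^{-y}-1+y)$. Under every audit rule it follows that

$$0\le\mathbb E\ell\le\mathbb Eh,\qquad \mathbb E\ell^2\le(2+b)\,\mathbb Eh. \tag{10}$$

Let $\mathcal L_c$ be the sum of $\ell$ over the evaluator's interactions, using $\ell_1$ for those eventually audited. It is the weighted average of the transcript's log-likelihood ratios. The event $E_c=\{|\widehat D-c|\le\eta\varepsilon\}$ is an error under every $\widetilde P_j$. Convexity of the exponential and a change of measure give $\mathbb E[e^{-\mathcal L_c};E_c]\le\delta$. Therefore

$$\mathbb P\big(E_c,\ \mathcal L_c<\log(\eta^2/\delta)\big)\le\eta^2. \tag{11}$$

**Evidence cannot greatly exceed its charge.** Put $\bar\ell_1(o)=\mathbb E[\ell_1\mid O=o]$ and $g=\max\{\ell_0,\bar\ell_1-h_1\}$. Applying (10) to the rule that audits when the second term is larger gives $\mathbb Eg\le h_0$. Since $\ell_0\le g\le b$, we have $g^2\le2\ell_0^2+2b(g-\ell_0)$. Using (10) with $q=0$ now gives $\mathbb Eg^2\le Cbh_0$.

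Let $H$ be the evaluator's total charge, so $\mathbb EH\le\Lambda$. On every path,

$$\mathcal L_c-H\le M_c:=\sum_{t\le\tau}\big(g(O_t)-\mathbb Eg\big)+\sum_{t\text{ audited}}\big(\ell_1(O_t,X_t)-\bar\ell_1(O_t)\big).$$

The first sum has second moment at most $CbTh_0\le Cb\Lambda$. The second is a martingale in the order of auditing, because an unrevealed $X_t$ retains the conditional law $P(\cdot\mid O_t)$. By (9), and by (10) for the rule $\bar q$, its second moment is at most

$$\sum_o n_o\,\mathbb E[\ell_1^2\mid O=o]\le(2+b)\Lambda.$$

Thus $\mathbb EM_c^2\le Cb\Lambda$.

**Combining the answers.** Cover $D(P)\pm\varepsilon$ by $1/\eta$ intervals of radius $\eta\varepsilon$. By (11), with probability at least $1-\delta-\eta$, one of their centers has $\mathcal L_c\ge\log(\eta^2/\delta)$. Hence

$$(1-\delta-\eta)\log(\eta^2/\delta)\le\mathbb EH+\mathbb E\max_c|M_c|\le\Lambda+\sqrt{Cb\Lambda/\eta}.$$

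For $L\ge L_0$, the left side exceeds $(1-2\eta)L$ and the right side is below it. This contradiction and (8) give $r_\delta^*\ge(1-C\eta)\mathcal K_L$.

### A.3 Turning divergence into bounded evidence

For the upper bound, set $\Lambda=L/(1-10\eta)$, so that $\Lambda\ge\eta^{-17}$. Fix $\varepsilon>\mathcal K_\Lambda(T,N)$ and put $\varepsilon_1=(1+5\eta)\varepsilon$. We construct an evaluator with radius $\varepsilon_1$, failure probability at most $\delta$, and expected costs at most $(1+C\eta)T$ and $(1+C\eta)N$.

Suppose first that $T\le\eta^2\Lambda$. At price $1/2$, every contraction satisfies $\mathrm{KL}_q\le b\le h_0$. The range of $D$ therefore has length at most $2\varepsilon/(1-\eta)$, and its midpoint suffices. From now on assume $T>\eta^2\Lambda$.

A *score* is a function $f$ of what is seen in one interaction. Write $f_j=f-j\eta^3f^2$ for $j=0,1,2,3$.

**Lemma 5 (Bounded scores).** *Fix $P$, $q$, and a nonempty closed convex set $\mathcal H\subseteq\Theta$. Suppose $\mathrm{KL}_q(P,\widetilde P)>I$ for the contraction of every $P'\in\mathcal H$. Then some score satisfies $|f|\le b$, $\mathbb E_{P'}e^f\le1$ for all $P'\in\mathcal H$, and $\mathbb E_Pf_3>(1-\eta)I$.*

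*Proof.* Let $P_*\in\mathcal H$ minimize the divergence from $P$ to its contraction. Put $Y=P^q/\widetilde P_*^q$ on the support of $P^q$, and $Y=0$ elsewhere. Then $0\le Y\le1/\eta$. First-order optimality gives $\mathbb E_{P'}Y\le\mathbb E_{P_*}Y$ on $\mathcal H$. Also

$$(1-\eta)\,\mathbb E_{P_*}Y+\eta\,\mathbb E_PY=1,$$

and $\mathbb E_PY\ge1$ by Jensen's inequality. Hence $\mathbb E_{P'}Y\le1$.

Take $f=\log(\eta+(1-\eta)Y)$, which has the first two properties. On $(-b,b]$, the function $y\mapsto\log\frac{e^y-\eta}{1-\eta}$ has second derivative at most $-\eta^2$. Expanding at zero gives, wherever $Y>0$,

$$(1-\eta)\log Y\le f-\tfrac12(1-\eta)\eta^2f^2\le f_3.$$

Take expectations under $P$. ∎

A *test for thresholds* $\theta_-<\theta_+$ consists of an audit rule and two scores, with $|f^\pm|\le2\eta^{-2}$, such that for all $P'\in\Theta$,

$$D(P')\ge\theta_+\ \Rightarrow\ \mathbb E_{P'}e^{f^+}\le1,\qquad D(P')\le\theta_-\ \Rightarrow\ \mathbb E_{P'}e^{f^-}\le1. \tag{12}$$

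If $N\le\eta^2\Lambda$, we also require $q=0$. In either case $h\le\eta^{-2}$. A *plan* is a finite mixture of tests, with a test drawn independently before each interaction. Plans satisfy (12) and form a convex family containing the test with zero scores.

**Lemma 6 (A plan for each law).** *Fix $P\in\Theta$ and a price.*

*(a) There are $c\in\eta\varepsilon\mathbb Z$ with $|c-D(P)|\le2\varepsilon$ and a plan for $c\pm\varepsilon_1$ such that $\mathbb E_Pf_3^\pm>(1-3\eta)\mathbb E_Ph$ for both signs.*

*(b) If $\Delta\ge4\varepsilon$ and $\theta\pm\Delta\in D(\Theta)$, some plan for $\theta\pm\Delta$ satisfies $\mathbb E_P(f^++f^-)>\frac{\Delta}{4\varepsilon}\mathbb E_Ph$.*

*Proof.* We first find an allowed rule $q$ and a number $\theta_0$, with $|\theta_0-D(P)|<\varepsilon$, such that every contraction satisfies

$$|D(\widetilde P)-\theta_0|\ge\varepsilon\ \Rightarrow\ \mathrm{KL}_q(P,\widetilde P)>(1-2\eta)\,\mathbb E_Ph. \tag{13}$$

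If $N>\eta^2\Lambda$, this follows from $\varepsilon>\mathcal K_\Lambda$, taking $\theta_0$ to be the midpoint of the set in (2).

Otherwise, use (2) at price $1-\eta$. It gives a rule $q'$ and a midpoint $\theta_0$ for which the premise of (13) implies

$$\mathrm{KL}_{q'}(P,\widetilde P)>(1-\eta)\Lambda/T+\eta^{-1}\mathbb P(Q=1).$$

Put $y=\log(\widetilde P(O)/P(O))$. An audit increases the log-likelihood ratio by at most $b+y$. Maximizing over $y$ shows that $y\le2b+\eta(e^y-1-y)$. The quantity $e^y-1-y$ is nonnegative and has mean at most $\mathrm{KL}_0(P,\widetilde P)$. Hence

$$\mathrm{KL}_{q'}\le(1+\eta)\,\mathrm{KL}_0+3b\,\mathbb P(Q=1).$$

Since $3b\le1/\eta$, we obtain $\mathrm{KL}_0>(1-2\eta)\Lambda/T$. This proves (13) with $q=0$ at every price.

For (a), choose a grid point $c$ within $\eta\varepsilon$ of $\theta_0$. If $D(P')\ge c+\varepsilon_1$, then

$$D(\widetilde P)-\theta_0\ge(1-\eta)(1+4\eta)\varepsilon-\eta\varepsilon\ge\varepsilon.$$

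Lemma 5 and (13) supply $f^+$. If there is no such $P'$, the constant score $2\eta^{-2}$ works. Construct $f^-$ in the same way.

For (b), suppose $D(P)\le\theta$, the other case being symmetric. Put $k=(1-\eta)\Delta/(2\varepsilon)\ge1$. If $D(P')\ge\theta+\Delta$, then $P+(\widetilde P-P)/k$ is a contraction satisfying the premise of (13). Convexity gives $\mathrm{KL}_q(P,\widetilde P)>(1-2\eta)k\,\mathbb E_Ph$. Take $f^+$ from Lemma 5 and $f^-=0$. ∎

### A.4 What a short run reveals

To *run a plan to charge $y$* is to apply it to fresh interactions until the total charge first reaches $y$. The final charge lies in $[y,y+\eta^{-2}]$. Let $\operatorname{clip}$ denote truncation to $[0,1/\eta]$. For either score, define

$$g_j=\operatorname{clip}\frac{\mathbb E_Pf_j}{\mathbb E_Ph},\qquad \widehat g_j=\operatorname{clip}\frac{\sum f_j}{y},\qquad \varphi=\frac{h_0}{\mathbb E_Ph},\qquad \widehat\varphi=\frac{\sum h_0}{\sum h},$$

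where sums are over the run. Thus $g_j$ measures evidence per unit charge, and $\varphi$ is the share of charge spent on interactions.

**Lemma 7 (Accuracy of a run).** *If $y\ge y_0:=\eta^{-9}$, then with probability at least $1-8e^{-1/\eta}$, for both scores,*

$$g_3-2\eta\le\widehat g_2\le g_1+2\eta,\qquad \widehat g_0\ge g_1-2\eta,\qquad |\widehat\varphi-\varphi|\le2\eta^2. \tag{14}$$

*Proof.* For $j\in\{0,2\}$, the lower bound on $\widehat g_j$ is trivial unless $g_{j+1}>2\eta$. In that case use $Z=(g_{j+1}-\eta)h-f_j$. The upper bound is trivial unless $g_1<1/\eta$. In that case use $Z=f_2-(g_1+\eta)h$. Each choice satisfies

$$\mathbb EZ\le-\eta\,\mathbb Eh-\eta^3\,\mathbb Ef^2,\qquad \mathbb EZ^2\le8\eta^{-4}\,\mathbb Eh+8\,\mathbb Ef^2.$$

For the last bound use $Z=\pm(h_0-\varphi h)-\eta^2h$. Here $\mathbb EZ=-\eta^2\mathbb Eh$ and $\mathbb EZ^2\le4\eta^{-2}\mathbb Eh$.

There are at most eight variables $Z$. Each satisfies $\eta^6|Z|\le1$ and $\mathbb EZ+\eta^6\mathbb EZ^2\le0$, so $\mathbb Ee^{\eta^6Z}\le1$. By the maximal inequality for nonnegative supermartingales, its partial sums exceed $\eta^2y$ with probability at most $e^{-\eta^8y}\le e^{-1/\eta}$. Substituting $y\le\sum h\le y+\eta^{-2}$ gives (14). ∎

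### A.5 The evaluator

Let $\mathcal G=\{0,1\}\cup\{\eta,\eta+\eta^2,\dots,1-\eta\}$. For each $\beta'\in[0,1]$ there are $\beta\in\mathcal G$ and $\alpha\in\mathcal G\cap(0,1)$ such that, coordinatewise,

$$(1-\eta)\,(\beta,1-\beta)\le(\beta',1-\beta')\le(1+2\eta)\,(\alpha,1-\alpha). \tag{15}$$

The evaluator repeats the following attempt independently until it reports an answer.

**Step 1: locate the target roughly.** Use price $1/2$, and start with the interval $D(\Theta)$. Write the current interval as $\theta\pm3\Delta$. While $\Delta\ge4\varepsilon$, Lemmas 4 and 6(b) give one plan for $\theta\pm\Delta$ with

$$\mathbb E_P(f^++f^-)>\frac{\Delta}{4\varepsilon}\,\mathbb E_Ph\quad\text{for all }P\in\Theta.$$

Put $\lambda_\Delta=\log(\Delta/(\eta^2\varepsilon))$, and apply the plan until $\sum(f^++f^-)\ge2\lambda_\Delta$. Discard the upper third of the interval if $\sum f^+\ge\lambda_\Delta$, and the lower third otherwise.

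The values of $\Delta$ decrease by a factor $2/3$. By (12), the probability of ever discarding $D(P)$ is at most $\sum_\Delta\eta^2\varepsilon/\Delta\le\eta^2$. By Wald's identity, the expected charge is at most

$$\sum_\Delta\frac{4\varepsilon}{\Delta}\big(2\lambda_\Delta+4\eta^{-2}\big)\le C\eta^{-2}.$$

The final interval $J$ has length below $24\varepsilon$. Put $\Theta'=\{P\in\Theta:D(P)\in J\}$. The *centers* are the points of $\eta\varepsilon\mathbb Z$ within $2\varepsilon$ of $J$. There are at most $29/\eta$ of them.

**Step 2: search at each price $\alpha\in\mathcal G\cap(0,1)$.** Each center works through $\mathcal G$ in a fixed order. In a given round, let $\beta_c$ be the first weight that center $c$ has not yet passed. Let $\mathcal S_c$ consist of the affine functions

$$P\mapsto\mathbb E_P\big[\beta_cf_3^++(1-\beta_c)f_3^--(1-3\eta)h\big] \tag{16}$$

arising from plans for $c\pm\varepsilon_1$. By Lemmas 6(a) and 4, we can choose one plan per center so that, at every $P\in\Theta'$, at least one chosen function is positive.

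Run each chosen plan to charge $y_0$. Center $c$ *passes* its weight if

$$\beta_c\widehat g_2^++(1-\beta_c)\widehat g_2^-\ge1-5\eta.$$

Store each passing plan with its estimates. If no center passes, abandon the attempt. Otherwise continue until some center $c_\alpha$ has passed all of $\mathcal G$. This takes at most $C\eta^{-3}$ rounds.

Write $\widehat g_\beta^\pm$ and $\widehat\varphi_\beta$ for that center's stored values of $\widehat g_2^\pm$ and $\widehat\varphi$. These are nonnegative. By the first inequality in (15) and the minimax theorem, there are probability weights $\omega_\beta$ with

$$\sum_\beta\omega_\beta\widehat g_\beta^+\ge1-6\eta,\qquad \sum_\beta\omega_\beta\widehat g_\beta^-\ge1-6\eta. \tag{17}$$

**Step 3: choose a price.** For each $\alpha$, put

$$\Phi_\alpha=\sum_\beta\omega_\beta\widehat\varphi_\beta,\qquad k_\alpha=\Big(\frac{\Phi_\alpha}{\alpha},\ \frac{1-\Phi_\alpha}{1-\alpha}\Big).$$

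This nonnegative vector estimates the fractions of the two budgets that verification will use. Its inner product with $(\alpha,1-\alpha)$ is one. By the second inequality in (15) and the minimax theorem, some distribution over prices makes both coordinates have mean at most $1+2\eta$. Draw $\alpha$ from that distribution.

**Step 4: verify.** Run each stored plan of $c_\alpha$ afresh, to charge $\omega_\beta\Lambda+y_0$. Let $F^+$ be the sum of $f^+$ over the runs whose stored estimate $\widehat g_\beta^+$ exceeds $4\eta$. Define $F^-$ likewise. Report $c_\alpha$ if both totals are at least $L$, and otherwise abandon the attempt.

### A.6 Correctness and expected costs

**An attempt usually reports.** Steps 2 and 4 make at most $C\eta^{-6}$ runs. Apply Lemma 7 conditionally to each. With probability at least $1-2\eta^2$, we have $P\in\Theta'$ and all runs satisfy (14).

On this event some center passes in every round. Indeed, positivity of (16) implies $\beta_cg_3^++(1-\beta_c)g_3^-\ge1-3\eta$. Clipping does no harm here, since a term clipped at $1/\eta$ with nonzero weight contributes at least one. The first inequality of (14) then gives a pass.

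In Step 4, each counted run has $\widehat g_0\ge g_1-2\eta\ge\widehat g_\beta-4\eta>0$. By (17), both totals are at least $(1-10\eta)\Lambda=L$. Thus an attempt reports with probability at least $1-2\eta^2$.

**A report is rarely wrong.** Condition on Steps 1–3. If $D(P)>c_\alpha+\varepsilon_1$, then (12) and optional stopping give $\mathbb E_Pe^{F^+}\le1$. The other direction uses $F^-$. An attempt therefore makes a wrong report with probability at most $e^{-L}$. The expected number of attempts is at most $(1-2\eta^2)^{-1}\le2$, so the overall failure probability is at most $\delta$.

**Both budgets are nearly respected.** At any price used, a charge $y$ consumes at most a fraction $y/(\eta\Lambda)$ of either budget. Steps 1 and 2 therefore consume an expected fraction at most $C\eta^{-6}y_0/(\eta\Lambda)\le C\eta$.

Given Steps 1–3, Wald's identity bounds the expected fractions used in Step 4 by

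$$\frac{\sum_\beta\omega_\beta\varphi_\beta}{\alpha}+\eta\qquad\text{and}\qquad\frac{1-\sum_\beta\omega_\beta\varphi_\beta}{1-\alpha}+\eta.$$

These never exceed $2/\eta$. If all runs of Step 2 satisfy (14), they exceed the coordinates of $k_\alpha$ by at most $3\eta$. That condition fails with probability at most $2\eta^2$. By Step 3, one attempt uses an expected fraction at most $1+C\eta$ of each budget. Repetition multiplies this by at most $(1-2\eta^2)^{-1}$.

Apply the construction with both budgets divided by $1+C\eta$. Equation (8) then gives $r_\delta^*\le(1+C\eta)\mathcal K_L$, with a larger $C$.

### A.7 Bounded confidence

Suppose $L<L_0$. An evaluator for level $L_0$ is also valid at level $L$. Hence $r_\delta^*\le C\mathcal K_{L_0}\le CL_0\,\mathcal K_L$.

Conversely, fix an evaluator of radius $\varepsilon$, a law $P$, and a price. By the chain rule and (9), the divergence between its transcripts under $P$ and $P'$ is at most $t_\alpha(P,\bar q)\,\mathrm{KL}_{\bar q}(P,P')$. If $|D(P')-D(P)|>2\varepsilon$, data processing makes that divergence at least $\operatorname{kl}(3/4,1/4)>1/2$. Thus $\mathcal K_{1/2}\le2\varepsilon$, and (8) gives $\mathcal K_L\le4L_0\,r_\delta^*$. Enlarging the constant in (3) completes the proof. ∎

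## B PROOFS FOR KNOWN FEEDBACK

Write $\mathcal E_L$ for the right side of (6). We show in Section B.4 that it equals $\mathcal K_L$.

### B.1 Coverage and budgets

The case without sampling is immediate. Otherwise, the clock has mean increment $L_+/T$ and ends at a value at most $L_+$. Wald's identity gives $\mathbb E\tau\le T$. The expected number of audits is $(\mathbb E\tau/T)\sum_a n_a^*\le N$.

For $|\xi|\le1$, convexity gives

$$\exp\{\psi(u)\pm\xi\operatorname{artanh}u\}\le1+\frac{u}{1-u^2}(u\pm\xi).$$

Let $Z_t^\pm=\psi(u_{A_t})\pm\xi_t\operatorname{artanh}u_{A_t}$ on audited interactions, and zero otherwise. By (4),

$$\mathbb Ee^{Z_t^\pm}\le1+\lambda\sum_a w_a(u_a\pm x_a)\le\exp\{2\lambda(B\pm(D-m))\}.$$

Thus $\exp\{\sum_{j\le t}Z_j^\pm-2\lambda t(B\pm(D-m))\}$ is a nonnegative supermartingale. If $\pm(\widehat D-D)>B$, its value at $\tau$ exceeds $e^L$. Each sign has probability at most $\delta/2$, so $r_\delta^*\le B$.

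### B.2 The explicit lower bound

Fix an evaluator of radius $\varepsilon$, and restrict $\xi$ to $\{-1,1\}$. Let $\mathbb E_0$ denote expectation when all $x_a=0$, and let $n_a$ be the expected audit counts under that law. Then $n_a\le Tr_a$ and $\sum_a n_a\le N$.

All uncapped actions share the smallest value of $u_a$. Hence $n^*$ maximizes $\sum_a n_a\min\{\psi(u_a),\bar\psi\}$ under these constraints, and

$$\sum_a n_a\min\{\psi(u_a),\bar\psi\}\le L_+. \tag{18}$$

This also holds in the case without sampling.

Let $c>0$ and $\nu\ge0$ satisfy $\gamma:=c^2(1+\nu)\le L_-/L$. For $0\le u\le1$,

$$\psi(cu)+\frac\nu2\,\frac{c^2u^2}{1-c^2u^2}\le\psi(\sqrt\gamma\,u)\le\gamma\min\{\psi(u),\bar\psi\}. \tag{19}$$

The first inequality and the bound $\gamma\psi(u)$ follow from convexity of $y\mapsto-\log(1-y)$. For the remaining bound,

$$\psi(\sqrt\gamma)\le\frac\gamma2\Big(1+\log\frac1{1-\gamma}\Big)\le\frac\gamma2\log\frac{eL}{\log4}\le\gamma\bar\psi.$$

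Put $v_a=cu_a$ and $\sigma_a=v_a/\sqrt{1-v_a^2}$. Summing over the evaluator's audits, define

$$\Psi=\sum\psi(v_a),\qquad S=\sum\xi\operatorname{artanh}v_a,\qquad W=\sum\sigma_a^2.$$

Equations (18) and (19) give

$$\mathbb E_0[\Psi+\nu W/2]\le\gamma L_+. \tag{20}$$

The likelihood ratio of mean vector $x$ against zero is $Z_x=\prod(1+x_a\xi)$. If the targets of $x$ and $x'$ differ by more than $2\varepsilon$, every output is wrong for at least one of them. Hence

$$\mathbb E_0\min\{Z_x,Z_{x'}\}\le2\delta=e^{-L_-}. \tag{21}$$

Let $\zeta=\sqrt{1+2L_-}-1$, $\nu=1/\zeta$, and $c<\zeta/\sqrt{2L_+}$. Then $\gamma L_+<(\zeta^2+\zeta)/2\le L_-$, so (20) applies. Suppose $\varepsilon<cB$. Then (21) holds for $\pm v$, and $\min\{Z_v,Z_{-v}\}=e^{-\Psi-|S|}$. Since $\operatorname{artanh}v_a\le\sigma_a$, we have $\mathbb E_0S^2\le\mathbb E_0W$. Jensen's inequality now gives

$$L_-\le\mathbb E_0[\Psi+|S|]\le\frac\zeta2+\mathbb E_0\Big[\Psi+\frac{W}{2\zeta}\Big]<\frac{\zeta^2}2+\zeta=L_-.$$

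This contradiction proves $r_\delta^*\ge\zeta B/\sqrt{2L_+}$.

### B.3 The optimal remainder

For large $L$, we improve the bound by sliding the pair of alternatives. Set

$$t^2=\frac{2\log L}{L},\qquad \nu=64t^2,\qquad \gamma=1-\frac{5\log L}{L},\qquad c^2=\frac{\gamma}{1+\nu},$$

and again suppose $\varepsilon<cB$. For $|y|\le2t$, define $x_a^\pm(y)=\pm v_a+y\sigma_a(1-v_a^2)$. For $\xi\in\{-1,1\}$,

$$1+x_a^\pm(y)\xi=(1\pm v_a\xi)\big(1+y\sigma_a(\xi\mp v_a)\big).$$

Since $\sigma_a^2\le1/\nu$, the last factor lies in $[1/2,3/2]$. These are therefore valid mean vectors, and their targets differ by $2cB$.

Put $V=\sum\sigma_av_a\le W$ and $M=\sum\sigma_a\xi$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$U(y):=-\log\min_\pm Z_{x^\pm(y)}\le\Psi+|S-yV|+2t|M|+16t^2W.$$

With $\phi=\operatorname{artanh}v_a$, we have $\psi(v_a)\le\phi^2/2\le\cosh\phi-1\le\sigma_av_a$. In particular $\Psi\le V$.

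Take a grid in $[-2t,2t]$ that contains zero and both endpoints, has mesh at most $t^2$, and has at most $L$ points. With probability at least $1-5/L$,

$$|S|\le tV+tL/2,\qquad 2t|M|\le2t^2W+\log L,\qquad U(y)\ge L_--2\log L\ \text{ on the grid}.$$

The first two bounds use the supermartingales $e^{\pm tS-t^2V}$ and $e^{\pm2tM-2t^2W}$. The third uses (21), Markov's inequality, and a union bound.

On this event $V>L/2$, since otherwise $U(0)=\Psi+|S|\le L/2+tL$ would violate the third bound. Hence $|S|\le2tV$, and some grid point has $|S-yV|\le t^2W$. It follows that $\Psi+19t^2W\ge L_--3\log L$. By (20),

$$\gamma L_+\ge(1-5/L)(L_--3\log L)>L-4\log L.$$

But $\gamma L_+\le L-5\log L+\bar\psi\le L-4\log L$, a contradiction. Thus $r_\delta^*\ge cB$, where $c=1-O(\log L/L)$. Section B.2 covers bounded $L$, and (7) follows.

### B.4 Identifying the modulus

Since $\psi'(u)=u/(1-u^2)$, the first equation in (4) is the optimality condition for the convex program in (6), at level $\sum_a n_a^*\psi(u_a)\ge L$. Thus $\mathcal E_L\le B$. This is also clear when every $u_a=1$.

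Conversely, (19) with $\nu=0$ shows that $\sqrt{L_-/L_+}\,u$ is feasible at level $L$. Hence $\mathcal E_L\ge\sqrt{L_-/L_+}\,B$.

Now replace $(T,N,L)$ by $(kT,kN,kL)$ and let $k\to\infty$. Both $\mathcal E_L$ and $\mathcal K_L$ are unchanged. The minimax radius converges to the first by (7) and to the second by Theorem 1. They are therefore equal, which completes Theorem 2. ∎

### B.5 Proof of Proposition 3

All examples use $d=(1,-1)$, $p=(1,0)$, $\rho=(r,1-r)$, and $N=T$. One action has missing rewards, with weight one and allocation $n=Tr$. Therefore

$$\mathcal K_L=\tfrac12\sqrt{1-e^{-2L/n}},\qquad \mathcal R_z=\tfrac12\min\{1,2z/\sqrt n\}.$$

**Part 1.** In any instance, $u_a^2/2\le\min\{\psi(u_a),\bar\psi\}$ gives $\sum_a n_a^*u_a^2\le2L_+$. Also $1\le L_+/(2z_U^2)\le1+1/(4e)$. Rescaling $u$ proves $B\le1.05\,\mathcal R_{z_U}$.

Let $c_0=\sqrt{1-1/e}$. On $[0,1]$, convexity gives $\psi(c_0u)\le u^2/2\le\psi(u)$. Thus

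$$c_0\,\mathcal R_z\le\mathcal K_{2z^2}\le\mathcal R_z.$$

The example attains the lower bound at $n=4z^2$ and approaches the upper bound as $n\to\infty$. Since $2z_U^2/L\to1$, Theorem 2 and (8) give the two limits.

**Part 2.** Take $r=1$ and integer $n$, and audit all $n$ outcomes. Put $z=\sqrt{2L-\log L}$. A standard normal variable exceeds $z$ in absolute value with probability at most $\delta\sqrt L/(z\sqrt{2\pi})<\delta$.

For large $n$, the sample mean of $\xi$ is therefore within $z/\sqrt n$ of its mean with probability at least $1-\delta$, under every law. This follows from Chebyshev's inequality when the variance is at most $\delta z^2$, and from the Berry–Esseen theorem otherwise. Hence

$$\limsup_{n\to\infty}\frac{r_\delta^*}{\mathcal K_L}\le\frac{z}{\sqrt{2L}}\le1-\frac{\log L}{4L}.$$

**Part 3.** Take integer $T$ and choose $r$ so that $(1-r)^T=3\delta$. With probability $3\delta$, the first $T$ interactions contain no missing reward. On that event the laws $x=1$ and $x=-1$ produce identical observations, although their targets differ by one. An evaluator confined to $T$ interactions therefore needs radius at least $1/2$.

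As $T\to\infty$, we have $n\to\log(1/(3\delta))$. Letting $\delta\to0$, Theorem 2 gives $r_\delta^*\to\frac12\sqrt{1-e^{-2}}$. Finally, $(1-e^{-2})^{-1/2}>1.07$. ∎
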